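# The Exchange Rate between Item-Grained Privacy Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterogeneous differential privacy lets every user attach a separate privacy weight to every item of her profile. We compare two populations of such privacy vectors over all statistical tasks at once. We assume a trusted curator, i.i.d. profiles and public weights, in the regime of small $\varepsilon$ and many users. The exchange rate $\rho$ is the number of copies of a population $V$ needed, per copy of a population $U$, to simulate every mechanism that is private for $U$. We relate $\rho$ to the value $\kappa$ of a linear program, which is also the best constant in $\sum_{u\in U}\phi(u)\le\kappa\sum_{v\in V}\phi(v)$ over nonnegative nondecreasing concave functions $\phi$. A black-box mechanism gives $\rho\le\kappa$. Our main result is the converse $\rho\ge\kappa/(10^6\Lambda)$ for every fixed number of items. Here $\Lambda$ is at most the number of distinct vectors in $U$, and at most logarithmic in the ratio of the total weight of $U$ to that of its strictest user. When each weight is shared by a growing number of items, $\rho$ tends to $\kappa$ exactly. As a consequence, item-grained privacy cannot be reduced to access control. Already with two items, replacing $m$ users of weights $(1,\eta)$ by users who either withhold the second item or protect both at level $\eta$ takes $\Theta(m/\eta)$ users in the worst case.

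## 1 Introduction

People differ in how much privacy they want, and one person seldom regards all of her data as equally sensitive. Alaggan, Gambs and Kermarrec [1] introduced heterogeneous differential privacy (HDP) to express both facts. Each user chooses a vector $v$ of weights, and item $l$ of her profile is protected at level $\varepsilon v_l$. They argued that this flexibility can improve the performance of a system, and that it complements access control. They also asked, experimentally, how groups with different attitudes affect one another.

These issues depend on what a privacy vector is worth. For instance, suppose that Alice has an ordinary item $x$ and a sensitive item $y$, with weights $(1,\eta)$. A system without item-grained privacy leaves her two choices. She can withhold $y$, which gives the vector $(1,0)$, or protect everything strictly, which gives $(\eta,\eta)$. For averages this costs little, because a function with sensitivities $(1,\eta)$ splits as
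$$g(x,y)=g(x,y_0)+\big[g(x,y)-g(x,y_0)\big]. \tag{1}$$
The first term ignores $y$ and the second is at most $\eta$ in absolute value, so their means can be estimated from different users. One might therefore expect Alice to be worth a constant number of users of each kind.

In this paper, we show that this expectation is wrong and give the general rule. We consider a trusted curator, i.i.d. profiles and public weights, with $\varepsilon$ small and many users.

- One population can simulate another by assigning its users at random to the roles of the other. The rate $\kappa$ of this mechanism is given by a linear program.
- For any fixed number of items, no method that works for all tasks improves on this rate by more than a factor $10^6\Lambda$. The quantity $\Lambda$ does not depend on how unequal the weights within a profile are. It is bounded whenever the population being replaced has boundedly many attitudes.
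- If each weight is shared by many items, the optimal rate tends to $\kappa$ itself.

In the example, $\kappa=1/\eta$. In the worst case, the users who withhold $y$ thus save no more than a constant factor. The main difficulty is the second statement, whose proof requires a task that defeats every decomposition such as (1).

The paper is organized as follows. Section 2 recalls HDP and two tools. Section 3 defines the exchange rate, describes the mechanism and states the lower bounds. Section 4 applies them to access control and to groups with different attitudes. Section 5 reviews related work, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Background

### 2.1 Heterogeneous Differential Privacy

A *profile* consists of $d$ items from a finite alphabet, and a *privacy vector* is an element of $[0,1]^d$. A *population* is a finite nonempty list $V=(v_i)$ of nonzero privacy vectors, one per user. We write $mV$ for the population made of $m$ copies of $V$. A *dataset* contains one profile per user, and the distance between two datasets is
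$$d_V(x,x')=\sum_{i}\sum_{l=1}^d v_{il}\,\mathbf 1[x_{il}\ne x'_{il}].$$

**Definition 1 ($(\varepsilon,V)$-differential privacy [1, 2]).** A mechanism $\mathcal M$ is $(\varepsilon,V)$-DP if, for all datasets $x,x'$ and all events $E$,
$$\Pr[\mathcal M(x)\in E]\le e^{\varepsilon d_V(x,x')}\Pr[\mathcal M(x')\in E].$$

It suffices to check this for datasets that differ in one item. Privacy is required on all datasets, while utility is measured on profiles drawn i.i.d. from a distribution $P$. Items within a profile may be correlated.

### 2.2 Preliminaries

A *testing problem* is a pair $(\mathcal P_0,\mathcal P_1)$ of families of distributions on profiles. A *test* is a mechanism with output in $\{0,1\}$. Its *error* is the largest probability of not answering $b$, over $b\in\{0,1\}$ and $P\in\mathcal P_b$.

**Lemma 1 (Tests and distances).**

1. If two nonempty sets of datasets $X_0,X_1$ are at $d_V$-distance at least $D$, then some $(\varepsilon,V)$-DP test answers $b$ on every $x\in X_b$ with probability at least $1-\frac12e^{-\varepsilon D/2}$.
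2. If an $(\varepsilon,V)$-DP test answers $1$ on $x$ with probability $g(x)$, then
$$|g(x)-g(x')|\le\varepsilon d_V(x,x')\quad\text{and}\quad g(x)+1-g(x')\ge e^{-\varepsilon(d_V(x,x')+1)/2}.$$

*Proof.* See Appendix.

**Proposition 1 (General secret sharing [3]).** Consider a nonempty family of nonempty subsets of a finite set of parties, closed under taking supersets, and call its members *authorized*. There are two finitely supported distributions $\mathcal S_0,\mathcal S_1$ of vectors of shares, one share per party, with the following property. Their marginals on any authorized set have disjoint supports, and their marginals on any other set are equal.

## 3 Comparing Privacy Vectors

### 3.1 Definitions

Throughout, $U=(u_j)$ is the population to be replaced and $V=(v_i)$ is the available one. A mechanism $\mathcal M'$ *simulates* $\mathcal M$ *within* $\zeta$ if, for every $P$, their outputs on i.i.d. profiles from $P$ are within total variation distance $\zeta$. The success probabilities of the two mechanisms then differ by at most $\zeta$ on every statistical task.

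**Definition 2 (Exchange rate).** The population $V$ *replaces $U$ at rate $r>0$* if there are $\varepsilon_0>0$ and a sequence $\zeta_m\to0$ with the following property. For all $m$, all $\varepsilon\le\varepsilon_0$ and all alphabets, every $(\varepsilon,mU)$-DP mechanism is simulated within $\zeta_m$ by an $(\varepsilon,\lceil rm\rceil V)$-DP mechanism. The exchange rate $\rho(U,V)$ is the infimum of such $r$, and is infinite if there is none.

**Definition 3 (Assignment rate).** An *assignment* is a matrix $q_{ij}\ge0$ such that, for every $i$,
$$\sum_jq_{ij}\le1\qquad\text{and}\qquad\sum_jq_{ij}u_j\le v_i\ \text{ coordinatewise}.$$
The assignment rate $\kappa=\kappa(U,V)\in(0,\infty]$ is defined by $1/\kappa=\max_q\min_j\sum_iq_{ij}$.

Intuitively, user $i$ plays role $j$ with probability $q_{ij}$, and her expected exposure on each item stays within her weight.

**Lemma 2 (Concave form of the assignment rate).** There are numbers $c_i\ge0$ and vectors $a_i\in\mathbb R_+^d$ such that, with $h_j=\min_i(c_i+\langle a_i,u_j\rangle)$,
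$$\sum_jh_j\ge1\qquad\text{and}\qquad\sum_i\big(c_i+\langle a_i,v_i\rangle\big)=1/\kappa. \tag{2}$$
Moreover, $\kappa$ is the infimum of the constants $C$ such that $\sum_j\phi(u_j)\le C\sum_i\phi(v_i)$ for all nonnegative nondecreasing concave functions $\phi$ on $[0,1]^d$.

*Proof.* See Appendix.

Let $w_j=\|u_j\|_1$, let $S$ be the number of distinct vectors in $U$, and put
$$\Lambda=\min\Big\{S,\ 1+\ln\frac{\sum_jw_j}{\min_jw_j}\Big\}.$$
Let $U^{(R)}$ be the population on $dR$ items obtained by replacing each item with a block of $R$ items of the same weight. Doing this to both populations leaves $\kappa$ unchanged.

**Theorem 1 (The exchange rate).** For every $d$ and all populations $U,V$,
$$\frac{\kappa(U,V)}{10^6\,\Lambda}\le\rho(U,V)\le\kappa(U,V)\qquad\text{and}\qquad\lim_{R\to\infty}\rho\big(U^{(R)},V^{(R)}\big)=\kappa(U,V).$$

This follows from Theorems 2, 3 and 4 below, as detailed in the Appendix.

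### 3.2 The Assignment Mechanism

The following mechanism extends the sampling mechanism of Jorgensen, Yu and Cormode [4] to vectors of weights and several roles. Fix an optimal assignment $q$, a parameter $\theta\in(0,1]$ and an $(\varepsilon,mU)$-DP mechanism $\mathcal M$.

1. Each copy of user $i$ independently volunteers for role $j$ with probability $\theta q_{ij}$, and abstains with the remaining probability.
2. For each $j$, the curator lists the profiles of the volunteers and pads the list to length $m$ with a dummy profile if it is shorter. The list is shuffled uniformly and its first $m$ entries are kept.
3. The curator runs $\mathcal M$ with these entries as the profiles of the $m$ copies of $u_j$.

**Theorem 2 (Guarantees of the Assignment Mechanism).** Let $\varepsilon>0$ and $\gamma=\varepsilon\max_jw_j$.

1. If $\theta\le e^{-2\gamma}$, the mechanism run on $\lceil rm\rceil V$ is $(\varepsilon,\lceil rm\rceil V)$-DP.
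2. If $\theta r/\kappa=1+\xi$ with $\xi>0$, it simulates $\mathcal M$ within $|U|\exp(-\xi^2m/(2+2\xi))$.
3. If $\mathcal M$ is a test, $\theta\le1/2$, and the answer is finally flipped with probability $\theta$, then privacy holds whatever the value of $\gamma$.

*Proof.* See Appendix.

By the last part, any rate above $10\kappa$ suffices for tests at every $\varepsilon$, with an additional error of at most $1/10+o(1)$.

### 3.3 Optimality for a Fixed Number of Items

**Theorem 3 (Lower bound on the exchange rate).** Let $r$ be a positive real number with $r\le\kappa/(10^6\Lambda)$. For every sufficiently small $\varepsilon$, there are an integer $m=\Theta(\varepsilon^{-2})$ and a testing problem on $d$ items such that some $(\varepsilon,mU)$-DP test has error at most $1/10$, while every $(\varepsilon,\lceil rm\rceil V)$-DP test has error at least $2/5$.

We first give the idea. Each user occupies a vertex of a graph, and the two hypotheses differ by a small amount of mass at a sink. The graph has one long corridor leading to the sink for each user of $V$. Corridor $i$ contains $a_{il}$ *doors* that can be crossed only by changing item $l$. The hypothesis can be switched by shifting the copies of user $i$ who stand in corridor $i$ one step forward. This is cheap for $V$, whereas every corridor that matters is expensive for $U$.

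By itself this fails, since one change of an item could carry a user across many doors. We therefore give a few users noisy *hints* about everybody's position. Shifting many users by one step barely changes the law of a hint. Moving a few users a long way contradicts too many hints. The hints thus rule out long jumps while leaving short steps almost free.

#### 3.3.1 Rounding the Dual Solution

**Lemma 3 (Integer certificate).** There are a nonempty set $J$ of users of $U$, numbers $c_i\ge0$ and vectors $a_i\in\mathbb Z_{\ge0}^d$ such that, with $W=\sum_{j\in J}w_j$:

1. for all $i$ and all $j\in J$, either $c_i\ge w_j$ or $\langle a_i,u_j\rangle\ge w_j$;
2. $\sum_i(c_i+\langle a_i,v_i\rangle)\le3\Lambda W/\kappa$.

*Proof.* See Appendix.

#### 3.3.2 Constructing the Task

Fix this certificate, let $w_*=\min_{j\in J}w_j$, and set
$$m=\Big\lfloor\frac1{\varepsilon^2w_*W}\Big\rfloor,\qquad\delta=\frac{20}{\varepsilon mW}=\Theta(m^{-1/2}),\qquad L=\lceil m^{0.4}\rceil,\qquad\sigma=m^{0.2}.$$
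Asymptotic notation refers to $\varepsilon\to0$ with $U,V,r$ fixed.

*The graph.* Let $k(i)$ be the least integer $k\ge0$ with $c_i<2^kw_*$. The graph has a sink $\omega$ and *reservoirs* $s_0,\dots,s_{\max_ik(i)}$. Corridor $i$ is a path from $s_{k(i)}$ to $\omega$, and different corridors share no interior vertex. For each $l$, exactly $a_{il}$ edges of corridor $i$ are doors labelled $l$. The doors are separated from one another and from both ends by $L$ unlabelled edges. A corridor without doors has $L$ edges.

The distribution $p_0$ gives mass $\delta$ to each interior vertex of a corridor, $2^{-k-1}$ to $s_k$ for $k\ge1$, zero to $\omega$, and the rest to $s_0$. The corridors have total mass $O(\delta L)=o(1)$, so $p_0(s_0)\ge1/4$. The distribution $p_1$ is obtained by moving mass $\delta$ from $s_0$ to $\omega$.

*The states.* A *state* is a pair $z=(\alpha,y)$ of a vertex and a string $y\in\{0,1\}^d$. Let $Q$ be the set of states. A *step* moves $\alpha$ along an edge, and flips $y_l$ if that edge is a door labelled $l$. Let $\operatorname{hop}(z,z')$ be the least number of steps from $z$ to $z'$, possibly infinite.

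The *landmarks* are the states whose vertex is a reservoir, the sink, or at a position divisible by $\lfloor L/3\rfloor$ in a corridor. There are $O(1)$ landmarks, and every state is within $L/3$ steps of one. For a landmark $\nu$, put
$$F_\nu(z)=\max\{0,\ 1-\operatorname{hop}(z,\nu)/L\}.$$
One step changes $F_\nu$ by at most $1/L$. Taking $\nu$ within $L/3$ steps of $z$ shows that
$$\operatorname{hop}(z,z')>L\ \Longrightarrow\ F_\nu(z)-F_\nu(z')\ge1/3\ \text{ for some }\nu. \tag{3}$$

*The profiles.* Let $[N]$ be a set of identifiers, where $N$ is chosen last and sufficiently large. A *table* is a map $T:[N]\to Q$. It is *balanced* if every state has at least $N/(2|Q|)$ preimages. For a balanced table, a profile is drawn from $P_{b,T}$ as follows.

1. Draw a state $z=(\alpha,y)$ with $\alpha\sim p_b$ and $y$ uniform and independent of $\alpha$.
2. Draw an identifier $t$ uniformly from $T^{-1}(z)$.
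3. Independently draw a hint $H$. With probability $1-m^{-0.4}$ it is blank. Otherwise it is an array of independent signs $H(t',\nu)\in\{\pm1\}$, one for each $t'\in[N]$ and each landmark $\nu$, with means $F_\nu(T(t'))/\sigma$.
4. Item $l$ of the profile is $(t,y_l,H)$.

The testing problem is given by $\mathcal P_b=\{P_{b,T}:T\text{ balanced}\}$. Theorem 3 is the conjunction of the next two lemmas, which hold for small $\varepsilon$ and large $N$.

**Lemma 4 (The population $U$ succeeds).** Some $(\varepsilon,mU)$-DP test has error at most $1/10$.

**Lemma 5 (The population $V$ fails).** If $r\le\kappa/(10^6\Lambda)$, every $(\varepsilon,\lceil rm\rceil V)$-DP test has error at least $2/5$.

*Proofs.* See Appendix.

### 3.4 Exact Optimality for Long Profiles

When many items share each weight, a value can be made expensive to change by repeating it. Hints are then unnecessary, and secret sharing gives the exact constant.

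**Theorem 4 (Exact rate for long profiles).** Let $0<r<\kappa$. There are $R_0$, $m_0$ and $A_U>A_V>0$ with the following property. For all $R\ge R_0$, $m\ge m_0$ and $\varepsilon>0$, there is a testing problem on which some $(\varepsilon,mU^{(R)})$-DP test has error at most $\frac12e^{-A_U\varepsilon m}$, while every $(\varepsilon,\lceil rm\rceil V^{(R)})$-DP test has error at least $\frac12e^{-A_V\varepsilon m}$.

*Proof.* See Appendix.

## 4 Applying the Exchange Rate

### 4.1 Groups with Different Privacy Attitudes

If $U$ consists of one vector, then $\Lambda=1$ and the linear program separates over the users of $V$. Theorem 1 gives the following formula.

**Corollary 1 (The worth of a user).** Let $U=(u)$ and
$$\operatorname{val}_u(v)=\min\Big\{1,\ \min_{l:\,u_l>0}\frac{v_l}{u_l}\Big\}.$$
Then $\sum_i\operatorname{val}_u(v_i)\le1/\rho(U,V)\le10^6\sum_i\operatorname{val}_u(v_i)$.

Up to a universal constant, worst-case worth is therefore additive, and each user's worth is set by her relatively most protected item. Users with complementary attitudes cannot compensate for one another.

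Consider the three groups in the experiments of [1], with an Unconcerned user, whose weights are all $1$, as the unit. A Pragmatist has independent uniform weights in $\{\frac12,\frac34,1\}$, and her mean value is $\frac12+\frac14(\frac23)^d+\frac14(\frac13)^d$. A Fundamentalist has independent uniform weights in $\{0,\frac12,1\}$, and her mean value is $\frac12(\frac23)^d+\frac12(\frac13)^d$.

### 4.2 Item-Grained Privacy and Access Control

Suppose a system only lets each user select a set $I$ of items and one weight for all of them. The most permissive such choice that respects her requirement $u$ is $v^I=(\min_{l\in I}u_l)\mathbf 1_I$.

**Corollary 2 (Access control does not replace item-grained privacy).** Let $u$ have positive weights, and let $V$ contain one vector $v^I$ for every nonempty $I\subseteq[d]$. Then
$$10^{-6}\,\frac{\max_lu_l}{\min_lu_l}\le\rho\big((u),V\big)\le\frac{\max_lu_l}{\min_lu_l}.$$

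*Proof.* In Corollary 1, $v^{[d]}$ has value $\min_lu_l/\max_lu_l$ and every other $v^I$ has value $0$. ∎

The upper bound uses only the users who protect every item at the strictest level. Adding equally many users of each of the other $2^d-2$ kinds improves the rate by at most a constant factor.

## 5 Related Work

Most theory for heterogeneous privacy gives one budget to each user and treats a specific task. Fallah et al. [5] and Chaudhuri, Miagkov and Courtade [6] study bounded means, and Dong and Ge [7] study Gaussian means. Cummings and Durfee [8] modify general functions to meet individual sensitivity bounds.

Cyffers and Ziani [9] show that, for means, the best affine estimator improves only modestly on a single well-chosen budget. With two privacy levels, the gain in mean squared error is at most $4$. They conjecture similar behavior for other tasks. Their conjecture concerns one budget per user. Corollary 2 shows that with two levels inside a profile, the gain in the number of users is unbounded.

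Closest to our mechanism is that of Jorgensen, Yu and Cormode [4], who subsample users with scalar budgets and then run a homogeneous mechanism. Theorem 2 uses the same amplification principle, which Balle, Barthe and Gaboardi [10] analyze in depth. Our main contribution is the converse for vectors of weights.

On the item-grained side, Ghazi et al. [11] give tasks for which a uniform per-attribute budget can be much smaller than the best per-person budget, with gaps that grow with the number of attributes. Aliakbarpour et al. [12] estimate means by privatizing nested sets of coordinates. Mahloujifar et al. [13] split a loss into a public and a private part, evaluated on separate batches. Both methods resemble (1). Corollary 2 shows that splitting across separate users cannot work for all tasks at a constant cost.

Several of our tools are classical. Comparing sources of information over all decision problems is due to Blackwell [14], and Lemma 2 is a finite form of the duality between concave orders and Markov kernels [14, 15]. The test in Lemma 1 is of inverse-sensitivity type [16]. Coupling lower bounds for private tests appear in Acharya, Sun and Zhang [17]. Beimel et al. [18] used secret sharing to separate privacy models.

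## 6 Conclusion

We have compared populations of item-grained privacy vectors over all statistical tasks, for small $\varepsilon$ and many users. Random assignment is optimal up to a factor $O(\Lambda)$ for any fixed number of items, and exactly optimal in the limit of long profiles. The benefit of item-grained privacy over access control can be as large as the ratio between a user's largest and smallest weights, up to a constant.

The results have limitations. The hard tasks are constructed for the proof and use large alphabets, so particular applications may allow much better rates. Theorem 3 needs $\varepsilon$ to be small in terms of the populations, and we do not determine the rate at a fixed $\varepsilon$. We do not know whether the factor $\Lambda$ can be removed for a fixed number of items. Finally, our weights are public and independent of the profiles. Weights correlated with the data call for a different model [19].

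## Appendix: Proofs

### A.1 Proof of Lemma 1

For part 1, the function $f(x)=\min_{x'\in X_0}d_V(x,x')$ changes by at most $v_{il}$ when item $l$ of user $i$ changes. Hence $f(x)+\mathrm{Lap}(1/\varepsilon)$ is $(\varepsilon,V)$-DP. Answer $1$ if this value exceeds $D/2$. Since $f=0$ on $X_0$ and $f\ge D$ on $X_1$, the error is at most $\frac12e^{-\varepsilon D/2}$.

For part 2, let $D=d_V(x,x')$. Then $g(x)-g(x')\le(1-e^{-\varepsilon D})g(x)\le\varepsilon D$, and the same holds with $x$ and $x'$ exchanged.

If $g(x)\ge1/2$, then
$$g(x)+1-g(x')\ge g(x)+e^{-\varepsilon D}(1-g(x))\ge\tfrac12(1+e^{-\varepsilon D})\ge e^{-\varepsilon D/2}.$$
The case $g(x')\le1/2$ is symmetric. Otherwise, change $x$ into $x'$ one item at a time. Two consecutive datasets $z,z'$ on the way satisfy $g(z)\le1/2\le g(z')$. Therefore
$$g(x)\ge\tfrac12e^{-\varepsilon d_V(x,z')}\qquad\text{and}\qquad1-g(x')\ge\tfrac12e^{-\varepsilon d_V(z,x')}.$$
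The two distances sum to at most $D+1$, and the arithmetic-geometric mean inequality concludes the proof. ∎

### A.2 Proof of Lemma 2

The number $1/\kappa$ is the maximum of $t$ over assignments $q$ with $t\le\sum_iq_{ij}$ for all $j$. This program is feasible and bounded. Its dual minimizes $\sum_i(c_i+\langle a_i,v_i\rangle)$ over nonnegative $c_i,a_i,\lambda_j$ with $\sum_j\lambda_j=1$ and $\lambda_j\le c_i+\langle a_i,u_j\rangle$ for all $i,j$. An optimal dual solution gives (2).

The function $\phi(v)=\min_i(c_i+\langle a_i,v\rangle)$ is nonnegative, nondecreasing and concave. It satisfies $\sum_j\phi(u_j)\ge1$ and $\sum_i\phi(v_i)\le1/\kappa$, so no $C<\kappa$ works.

Conversely, let $\phi$ be any such function and $q$ an optimal assignment. Jensen's inequality, with the leftover weight placed at $0$, gives $\phi(v_i)\ge\sum_jq_{ij}\phi(u_j)$. Summing over $i$ yields $\sum_i\phi(v_i)\ge\kappa^{-1}\sum_j\phi(u_j)$. ∎

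### A.3 Proof of Theorem 2

Fix an event, and let $x,x'$ differ in item $l$ of one copy of user $i$. Let $G(x)$ be the probability of the event. Let $G_j(x)$ be its probability given that this user volunteers for role $j$, and $G_\bot$ its probability given that she abstains. The last quantity is the same for $x$ and $x'$.

Condition on the choices of the other users. We can couple the inputs of $\mathcal M$ when she volunteers for $j$ and when she abstains so that they differ in at most one profile, which has role $j$:

- If fewer than $m$ others volunteer for $j$, replace her profile by a dummy.
- Otherwise, if she is selected, replace her by a uniformly random unselected volunteer. By symmetry, the result is a uniform ordered selection among the others.

Hence $e^{-\gamma}G_\bot\le G_j\le e^\gamma G_\bot$ at both $x$ and $x'$. In particular, $G(x)\ge e^{-\gamma}G_\bot$.

Privacy of $\mathcal M$ also gives $G_j(x)\ge e^{-\varepsilon u_{jl}}G_j(x')$, so $G_j(x')-G_j(x)\le\varepsilon u_{jl}G_j(x')$. Therefore
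$$G(x')-G(x)\le\theta\varepsilon\sum_jq_{ij}u_{jl}G_j(x')\le\theta\varepsilon v_{il}\max_jG_j(x'). \tag{4}$$
The right side is at most $\theta e^{2\gamma}\varepsilon v_{il}G(x)$, which proves part 1.

It is also at most $\theta\varepsilon v_{il}$. Flipping the answer does not increase this difference and makes both output probabilities at least $\theta$. Their ratios between $x'$ and $x$ are then at most $1+\varepsilon v_{il}$, which proves part 3.

For part 2, the number of volunteers for a role is a sum of independent Bernoulli variables with mean at least $(1+\xi)m$. By the Chernoff bound, it is below $m$ with probability at most $\exp(-\xi^2m/(2+2\xi))$. The selection is independent of the profiles, so the input of $\mathcal M$ is i.i.d. from $P$ whenever no dummy is used. ∎

### A.4 Proof of Lemma 3

Start from (2) and put $\tau_j=h_j/w_j$. Among these values, choose the $\tau$ that maximizes $\tau\sum_{j:\tau_j\ge\tau}w_j$. Let $J=\{j:\tau_j\ge\tau\}$, so that the maximum equals $\tau W$.

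Equal vectors have equal $\tau_j$, so each class of equal vectors contributes at most $\tau W$ to $\sum_jw_j\tau_j\ge1$. Thus $1\le S\tau W$. Next, order the users by decreasing $\tau_j$. Then $\tau_j\le\tau W/(w_1+\dots+w_j)$, and
$$1\le\tau W\sum_j\frac{w_j}{w_1+\dots+w_j}\le\tau W\Big(1+\ln\frac{\sum_jw_j}{w_1}\Big).$$
Hence $1/\tau\le\Lambda W$.

Multiply all $c_i$ and $a_i$ by $3/\tau$. Part 2 now holds, and $c_i+\langle a_i,u_j\rangle\ge3w_j$ for $j\in J$. Round the coordinates of each $a_i$ down. This preserves part 2 and lowers $\langle a_i,u_j\rangle$ by at most $w_j$. We get $c_i+\langle a_i,u_j\rangle\ge2w_j$, which implies part 1. ∎

### A.5 Proof of Lemma 4

The test reads only the $m|J|$ users whose type $j$ lies in $J$.

**Potentials.** For $j\in J$, give a door labelled $l$ the length $u_{jl}$, and give all other edges length zero. Let $\operatorname{dist}_j$ be the resulting distance, and put
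$$\psi_j(\alpha)=\max\{0,\ w_j-\operatorname{dist}_j(\alpha,\omega)\}\in[0,w_j].$$

A simple path from $s_k$ to $\omega$ is a corridor $i$ with $k(i)=k$, and has length $\langle a_i,u_j\rangle$. If $\psi_j(s_k)>0$, Lemma 3 therefore gives $w_j\le c_i<2^kw_*$ for some such $i$. In particular $\psi_j(s_0)=0$, and the reservoirs on which $\psi_j$ is positive have total mass less than $w_*/w_j$. The corridors and the sink have mass $o(1)$. Thus $\mathbb E_{p_b}\psi_j^2\le2w_jw_*$ for both values of $b$.

Let $\Psi$ be the sum, over users, of $\psi_j$ at the user's vertex, where $j$ is her type. Let $\mu_b$ be its mean when the vertices are i.i.d. from $p_b$. Since $\psi_j(\omega)=w_j$,
$$\mu_1-\mu_0=m\delta W=20/\varepsilon,\qquad\operatorname{Var}\Psi\le2mw_*W\le2/\varepsilon^2. \tag{5}$$

We also claim that
$$\operatorname{hop}\big((\alpha,y),(\alpha',y')\big)\le L\ \Longrightarrow\ |\psi_j(\alpha)-\psi_j(\alpha')|\le\sum_lu_{jl}\mathbf 1[y_l\ne y_l']. \tag{6}$$
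A shortest sequence of steps never immediately retraces an edge, since that would restore the previous state. After crossing a door it must therefore cross $L$ unlabelled edges before the next one, so it crosses at most one door. If it crosses none, then $\operatorname{dist}_j(\alpha,\alpha')=0$. If it crosses one labelled $l$, then $y_l\ne y_l'$ and $\operatorname{dist}_j(\alpha,\alpha')\le u_{jl}$. This proves (6).

**Typical datasets.** Let $B=\lceil288\sigma^2\rceil=O(m^{0.4})$. Let $X_b$ be the set of datasets for which some table $T$ satisfies the following three conditions.

- **(T1)** Each user's items have the form $(t,y_l,H)$ with the same $t$ and $H$ for all $l$. Different users have different identifiers. Moreover $T(t)=(\alpha,y)$ for some $\alpha$, which we call the user's vertex.
- **(T2)** With these vertices, $|\Psi-\mu_b|\le6/\varepsilon$.
- **(T3)** The number $K$ of users with a non-blank hint is at least $m^{0.6}/2$. For every set $A$ of $B$ pairs $(t,\nu)$ whose identifiers occur in the dataset, at most $K/4$ of these users have a hint with
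$$\Big|\sum_{(t,\nu)\in A}\Big(H(t,\nu)-\frac{F_\nu(T(t))}\sigma\Big)\Big|\ge\frac B{6\sigma}. \tag{7}$$

Consider a sample from $P_{b,T}$, with its true table. Condition (T1) fails only if two identifiers collide, which has probability $o(1)$ for large $N$ because $T$ is balanced. By (5) and Chebyshev's inequality, (T2) fails with probability at most $1/18$.

For (T3), the bound on $K$ holds with probability $1-o(1)$. Condition on the identifiers and on which hints are blank. For a fixed $A$, the non-blank hints satisfy (7) independently, each with probability at most $36\sigma^2/B\le1/8$ by Chebyshev's inequality. By Hoeffding's inequality, more than $K/4$ of them do so with probability at most $e^{-K/32}\le e^{-m^{0.6}/64}$. There are $e^{O(m^{0.4}\log m)}$ sets $A$, so a union bound applies.

The sample therefore lies in $X_b$ with probability at least $17/18-o(1)$.

**Separation.** Suppose that $x\in X_0$ and $x'\in X_1$ are at distance $D<7/\varepsilon=O(\sqrt m)$. Let $T,T'$ be their tables, $K,K'$ their numbers of hints and $\Psi,\Psi'$ their sums.

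A user whose hint differs in the two datasets differs in all items, and contributes at least $w_*$ to $D$. The number of users holding the same non-blank hint in both is thus at least
$$\max(K,K')-O(\sqrt m)>(K+K')/4. \tag{8}$$

Say that a user *jumps* if she has the same identifier $t$ in both datasets and $\operatorname{hop}(T(t),T'(t))>L$. If at least $B$ users jump, then (3) provides a set $A$ of $B$ pairs with
$$\sum_{(t,\nu)\in A}\frac{F_\nu(T(t))-F_\nu(T'(t))}\sigma\ge\frac B{3\sigma}.$$
Every non-blank hint then satisfies (7) for $T$ or for $T'$. By (T3), at most $K/4+K'/4$ users hold the same non-blank hint in both datasets, contradicting (8). So fewer than $B$ users jump.

Now consider a user of type $j$ who does not jump. If her identifier changes, she contributes $w_j$ to $D$, which is at least the change in her potential. If it does not change, the same conclusion follows from (6). With (5) and (T2), this gives
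$$8/\varepsilon\le|\Psi-\Psi'|\le D+B\max_jw_j<7/\varepsilon+O(m^{0.4}).$$
This is impossible for small $\varepsilon$, since $1/\varepsilon=\Theta(\sqrt m)$.

Hence $X_0$ and $X_1$ are at distance at least $7/\varepsilon$. Lemma 1 gives a private test with error at most $1/18+\frac12e^{-3.5}+o(1)<1/10$. ∎

### A.6 Proof of Lemma 5

Let $n=\lceil rm\rceil$, and let $n'=n|V|$ be the number of users. Draw $T$ uniformly among balanced tables. We show that the probability of answering $1$, averaged over $T$, differs by less than $1/5$ between the two hypotheses. The error is then at least $2/5$.

**An ideal experiment.** Given the states $z_1,\dots,z_{n'}$ of the users, generate a dataset as follows. Draw distinct identifiers $t_1,\dots,t_{n'}$ uniformly. Set $T(t_e)=z_e$ for each user $e$, and draw all other entries of $T$ independently and uniformly. Then draw the hints from $T$.

Fix the states, and consider a balanced table together with distinct identifiers consistent with it. The ratio of its probability in the real experiment to that in the ideal one is
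$$\frac1{\pi_N}\cdot\frac{N(N-1)\cdots(N-n'+1)}{\prod_e\big(|Q|\,|T^{-1}(z_e)|\big)},$$
where $\pi_N$ is the probability that a uniform table is balanced. By the law of large numbers, as $N\to\infty$ the ideal table is balanced with probability tending to $1$, and this ratio tends to $1$ in probability. For large $N$ the two experiments are therefore within $o(1)$ in total variation. We use the ideal one from now on.

**Moving mass between reservoirs.** Let $p^{(i)}$ be obtained from $p_0$ by moving mass $\delta$ from $s_0$ to $s_{k(i)}$. In the *hybrid* experiment, each copy of user $i$ draws her vertex from $p^{(i)}$.

If $k(i)=0$, then $p^{(i)}=p_0$. If $k=k(i)\ge1$, then $2^{k-1}w_*\le c_i$, and
$$\mathrm{KL}(p^{(i)}\|p_0)\le\chi^2(p^{(i)}\|p_0)\le\delta^2(2^{k+1}+4)\le8\delta^2c_i/w_*.$$
We have $n\delta^2=(400+o(1))\,rw_*/W$. By Lemma 3, the total divergence is at most $(9600+o(1))\,r\Lambda/\kappa\le0.01$. By Pinsker's inequality and data processing, the hybrid dataset is within $0.08$ in total variation of the dataset under hypothesis $0$.

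**Moving mass along corridors.** We now couple the hybrid experiment with hypothesis $1$. Independently for each copy of user $i$, apply the following rule to her state:

- If her vertex is interior to corridor $i$, she takes one step toward $\omega$.
- If her vertex is $s_{k(i)}$, she takes one step into corridor $i$ with probability $\delta/p^{(i)}(s_{k(i)})$.
- In all other cases she stays.

Exactly mass $\delta$ crosses each edge of corridor $i$. The new vertex thus has law $p_1$, and the new string $y$ is again uniform and independent of it. Her bit $y_l$ flips with probability $\delta a_{il}$. The number $Z$ of users who move satisfies $\mathbb EZ=O(m\delta L)=O(m^{0.9})$.

In both experiments, use the same identifiers, the same table outside these identifiers, and the same pattern of blank hints. The two tables differ by one step at $Z$ identifiers. The two laws of a non-blank hint are therefore products of signs whose means lie in $[0,1/2]$ and differ in $O(Z)$ coordinates, each by at most $1/(L\sigma)$.

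The divergence between two signs with means $\beta,\beta'\in[0,1/2]$ is at most $\frac43(\beta-\beta')^2$. By Pinsker's inequality, the two laws are within $O(\sqrt Z/(L\sigma))$ in total variation. Given the tables, couple each user's two hints optimally, independently across users. The pattern of blanks is independent of $Z$, so the expected number of users whose hints differ is
$$O\Big(m^{0.6}\cdot\frac{\sqrt{\mathbb EZ}}{L\sigma}\Big)=O(m^{0.45}).$$

Each such user contributes at most $d$ to the distance. Every other user contributes only through flipped bits. Hence the coupled datasets satisfy
$$\varepsilon\,\mathbb E\,d_{nV}(x,x')\le\varepsilon n\delta\sum_i\langle a_i,v_i\rangle+O(\varepsilon m^{0.45})\le60\,r\Lambda/\kappa+o(1)<0.01.$$
By Lemma 1, the probability of answering $1$ differs by less than $0.01$ between the hybrid experiment and hypothesis $1$. The total difference is at most $0.09+o(1)<1/5$. ∎

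### A.7 Proof of Theorem 4

**The certificate.** Multiply the solution (2) by a large constant and round each $a_i$ up to an integer vector. Rounding adds at most $\sum_i\|v_i\|_1$ to the cost and does not decrease any $h_j$. Since $r<\kappa$, we obtain
$$\sum_jh_j>r\sum_i\big(c_i+\langle a_i,v_i\rangle\big). \tag{9}$$
Add an index $i=0$, which corresponds to no user. Give it $c_0=0$ and a nonnegative integer vector $a_0$ with $\langle a_0,u_j\rangle\ge h_j$ for all $j$. Then $c_i+\langle a_i,u_j\rangle\ge h_j$ for all $i\ge0$. Put $R_0=\max_l\sum_{i\ge0}a_{il}$ and $n=\lceil rm\rceil$.

**The task.** The parties are the pairs $(t,i)$ with $t\in[N]$ and $0\le i\le|V|$. For a set $E$ of parties, define
$$\operatorname{wt}(E)=\sum_{t\in[N]}\min\{c_i:(t,i)\notin E\},$$
with $\min\emptyset=\infty$. This is nondecreasing in $E$. An identifier that does not occur in $E$ contributes $c_0=0$. Call $E$ authorized if $\operatorname{wt}(E)>C:=n\sum_ic_i$, and apply Proposition 1.

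A vector of shares $s$ defines a distribution $P_s$ on profiles. Draw $t$ uniformly from $[N]$ and write it in every item. In addition, for each $i\ge0$ and each $l$, write $s_{t,i}$ in $a_{il}$ items of block $l$ reserved for index $i$. Let $\mathcal P_b$ consist of the $P_s$ with $s$ in the support of $\mathcal S_b$.

**Upper bound for $U$.** Let $X_b$ be the set of datasets with distinct identifiers that can arise from $\mathcal P_b$. Take $x\in X_0$ and $x'\in X_1$, arising from $s$ and $s'$. Let $E$ contain the pairs $(t,i)$ such that one user has identifier $t$ in both datasets and $s_{t,i}=s'_{t,i}$. Since $s$ and $s'$ agree on $E$, this set is not authorized, so $\operatorname{wt}(E)\le C$.

A user of type $j$ whose identifier changes contributes $Rw_j\ge\langle a_0,u_j\rangle\ge h_j$ to the distance. For a user who keeps her identifier $t$, let $i$ attain the minimum in the term of $\operatorname{wt}(E)$ for $t$. Her share $i$ changes, so she contributes at least $\langle a_i,u_j\rangle\ge h_j-c_i$. The distance is thus at least
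$$D_U=m\sum_jh_j-C.$$
By Lemma 1, some private test has error at most $\frac12e^{-\varepsilon D_U/2}$ plus the probability that two identifiers collide.

**Lower bound for $V$.** Under hypothesis $b$, draw the shares from $\mathcal S_b$. Use the same identifiers under both hypotheses, and suppose that they are distinct. Let $E$ contain the pairs $(t,i')$ such that $t$ belongs to a copy of some user $i\ne i'$. Then $\operatorname{wt}(E)=C$, so $E$ is not authorized.

The two vectors of shares can therefore be coupled to agree on $E$. For a copy of user $i$, only share $i$ may then differ. The datasets are at distance at most
$$D_V=n\sum_{i\ge1}\langle a_i,v_i\rangle.$$
By Lemma 1, every private test has error at least $\frac12e^{-\varepsilon(D_V+1)/2}$ times the probability that the identifiers are distinct.

By (9), $\lim_mD_U/m>\lim_mD_V/m\ge0$. Choose $A_U>A_V$ strictly between the halves of these two limits. For large $m$ we have $D_U/2>A_Um$ and $(D_V+1)/2<A_Vm$. Taking $N$ large in terms of $\varepsilon$ and $m$ absorbs the collision probabilities. ∎

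### A.8 Proof of Theorem 1

If $r>\kappa$, choose $\theta\in(\kappa/r,1)$, and choose $\varepsilon_0>0$ with $\theta\le\exp(-2\varepsilon_0\max_jw_j)$. By Theorem 2, $V$ replaces $U$ at rate $r$. Thus $\rho\le\kappa$, and the same holds for $U^{(R)}$ and $V^{(R)}$.

Replacement at one rate implies replacement at every larger rate, since additional users can be ignored. If $r\le\kappa/(10^6\Lambda)$, Theorem 3 gives tests that cannot be simulated within less than $3/10$, with $\varepsilon\to0$ and $m\to\infty$. Hence $\rho\ge\kappa/(10^6\Lambda)$.

Finally, let $r<\kappa$ and $R\ge R_0$. Theorem 4 with $\varepsilon=1/m$ gives, for all large $m$, tests that cannot be simulated within less than $\frac12(e^{-A_V}-e^{-A_U})>0$. Hence $\rho(U^{(R)},V^{(R)})\ge r$ for all $R\ge R_0$, which proves the limit. ∎
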